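# Local Polynomial Sampling From a Conditional Distribution

Claude

*Autonomous unpublished manuscript*

This article asks how well $n$ regression observations can be converted into $k$ independent observations of the response at a given covariate value. Covariate and response lie in unit cubes of dimensions $d$ and $m$, and the design density is unknown and bounded below. The conditional density is bounded above and below, with known Hölder smoothness $s>1$ in the covariate and $t>0$ in the response. We find the minimax total variation error up to constant factors, for every $k\le n$ and at each fixed interior or boundary point. It is attained by randomly thinning nearby responses with a double-kernel acceptance rule. If $t\ge m/2$, the error tends to zero exactly when $k=o(n^{2s/(2s+d)})$, that is, up to the effective sample size of local polynomial regression. In that range any one-sample procedure carries over to regression with its sampling distribution asymptotically unchanged. If $t<m/2$, and either $s>2$ or the point is on the boundary, the limit on $k$ is a smaller, explicit power of $n$. The case $k=1$ gives the least total variation bias of an estimator that is a genuine distribution.

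KEY WORDS: Boundary effect; Conditional quantile; Deficiency; Double kernel; Induced order statistics; Rejection sampling.

## 1. INTRODUCTION

If $k$ independent responses $Y$ could be observed at exactly $X=x_0$, inference about the conditional quantiles $q_p(x_0)$ would be elementary. Order statistics would estimate all of them without crossing, and would supply confidence and reference limits with known distributions. With a continuous covariate there are no such responses, and one must borrow from neighboring values of $X$.

Consider reference limits at the youngest age on a growth chart, based on $n$ children. Measurements on the $k$ youngest carry a bias of order $k/n$, and they pass for a sample at that age only if $k=o(n^{2/3})$. Local linear fitting removes this bias and in effect uses $n^{4/5}$ observations. But it does so with negative weights, so the result is no longer a sample. Indeed, Yu and Jones (1998, sec. 3.1) noted that their double-kernel estimate of the conditional distribution function can leave $[0,1]$ and need not be monotone. Hall, Wolff, and Yao (1999), Hall and Müller (2003), and Chernozhukov, Fernández-Val, and Galichon (2010) gave ways of obtaining monotone estimates. These do not restore the distribution theory of a random sample.

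The nearest responses themselves have been studied by Kaufmann and Reiss (1992) and Falk, Hüsler, and Reiss (2011, chap. 3). At an interior point of a $d$-dimensional design, under second-order conditions, they approximate an ideal sample with error $O\{k^{1/2}(k/n)^{2/d}\}$. Canay and Kamat (2018) used such approximations in regression discontinuity designs, and Bugni, Canay, and Kim (2026) obtained rates that cover boundary points. Goldman and Kaplan (2017) built accurate conditional quantile intervals from local order statistics. They noted that this approach cannot reduce bias beyond second order, and asked whether their beta reference distribution could help beyond local constant fitting.

The purpose of this article is to determine how far local polynomial bias reduction can be achieved while still delivering a random sample. Suppose that $Y$ lies in an $m$-dimensional cube and that the design density is bounded below. Suppose also that $f(y|x)$ is bounded above and below, with known smoothness $s>1$ in $x$ and $t>0$ in $y$. We show that the least worst-case total variation error in producing $k$ responses at $x_0$ is of exact order

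$$\min\{1,\ k^{1/2}h^{\kappa}H^{s-\kappa}\},\qquad h=(k/n)^{1/d},\qquad H=\max\{h,\ (h^\kappa/n)^{1/(D+\kappa)}\}. \tag{1}$$

Here $D=d+sm/t$, and $\kappa\in[1,2]$ is the order of bias attainable with positive weights at $x_0$. In the growth chart example, with $s=2$ and $t\ge1/2$, a suitably chosen subset of $o(n^{4/5})$ observed responses is asymptotically indistinguishable from a sample at the endpoint. For $t<1/2$ no method reaches this size. To our knowledge, neither an improvement on the positive-weight order of this kind nor a lower bound over all methods was previously available.

The quantity in (1) is a deficiency in the sense of Le Cam (1964). It concerns the law of the output averaged over the data. It thus differs from the error of a fitted conditional law (Efromovich 2007; Park, Moon, and Kim 2026). Sampling from a density estimate with the usual error $n^{-s/(2s+D)}$ is justified by that error only for $k=o(n^{2s/(2s+D)})$. That sampling can be easier than estimation is known in the unconditional problem of sample amplification (Axelrod, Garg, Han, Sharan, and Valiant 2024).

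Our construction draws on several older ideas. It corrects a positive estimate multiplicatively, as did Jones, Linton, and Nielsen (1995). It simulates an unknown acceptance probability from data, in the spirit of Keane and O'Brien (1994). It truncates multiscale products in the manner of Smolyak (1963), a device related to the higher-order estimators of Robins, Li, Tchetgen, and van der Vaart (2008).

Section 2 treats samplers that select observations by their covariates alone. Section 3 develops the double-kernel sampler and establishes (1). Section 4 gives consequences, including those for quantile regression. The theorems are proved in the Appendix.

## 2. SAMPLING BY THE COVARIATES ALONE

### 2.1 The Problem

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent observations from a distribution on $[0,1]^d\times[0,1]^m$. The $C^s$ norm of a function is the largest of the suprema of its derivatives of order less than $s$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$. Fix $s>1$, $t>0$, and $L\ge2$, and let $\mathcal P$ be the class of distributions satisfying the following conditions:

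1. $X$ has a density $g\ge1/L$.
2. The conditional density satisfies $1/L\le f(y|x)\le L$.
3. $\|f(y|\cdot)\|_{C^s}\le L$ for every $y$, and $\|f(\cdot|x)\|_{C^t}\le L$ for every $x$.

No smoothness of $g$ is assumed. Fix $x_0\in[0,1]^d$, and write $P_0$ for the distribution with density $f(\cdot|x_0)$. A *sampler* is any possibly randomized function of the data with output $(Y_1^*,\ldots,Y_k^*)$, where $1\le k\le n$. Its *error* is

$$\sup_{\mathcal P}\ \mathrm{TV}\{\mathrm{law}(Y_1^*,\ldots,Y_k^*),\ P_0^{\otimes k}\},$$

where TV is total variation distance. Let $\Delta_{n,k}$ be the infimum of the error over all samplers. Throughout, $c$ and $C$ denote positive constants depending only on $d,m,s,t,L$, and $x_0$.

After permuting and reflecting coordinates, we may suppose that the first $d_0$ coordinates of $x_0$ are zero and that the rest lie in $(0,1/2]$. Define

$$\alpha=\min(s,2),\qquad \frac d\kappa=d_0+\frac{d-d_0}{\alpha}. \tag{2}$$

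Thus $\kappa=\alpha$ in the interior, and $\kappa=1$ at a corner or endpoint. Always $\kappa\le s$, with strict inequality exactly when $s>2$ or $x_0$ is on the boundary.

### 2.2 The Method

Let $h=(k/n)^{1/d}$, choose $H\in[h,1]$, and put $\rho=(h/H)^\kappa$. Consider the box centered at $x_0$ with half-sides $H\rho$ in the first $d_0$ directions and $H\rho^{1/\alpha}$ in the others. The product of these half-sides is $k/n$. Measure the distance of $x$ from $x_0$ by the smallest dilation of this box that contains $x$.

Divide the first $\lfloor n/2\rfloor$ observations into $2^{d-d_0}$ sectors according to the signs of the last $d-d_0$ coordinates of $X-x_0$. The $i$th *group* consists of the $i$th nearest observation in each sector. Let $\zeta_i$ be the larger of 1 and the greatest distance in this group.

Because the group meets every sector, it carries probability weights $w_\nu$, depending only on its covariates $x_\nu$, such that $\sum w_\nu(x_\nu-x_0)$ vanishes in the last $d-d_0$ coordinates. Select one member with these probabilities, and call its response the $i$th *candidate* $\tilde Y_i$. For a function $F$ of $x$, write

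$$A_iF=\sum_\nu w_\nu F(x_\nu),\qquad B_iF=A_iF-F(x_0).$$

Given the covariates, the candidates are independent, and $\tilde Y_i$ has density $y\mapsto A_if(y|\cdot)$.

### 2.3 Total Variation Error

Call a sampler *covariate-based* if it returns the responses of $k$ distinct observations chosen using only the covariates and independent randomization. Nearest neighbor rules are of this type.

**Theorem 1.** Under Conditions 1–3, every covariate-based sampler has error at least $c\min(1,k^{1/2}h^\kappa)$. The first $k$ candidates, with $H=1$, have error at most $Ck^{1/2}h^\kappa$.

Smoothness beyond order $\kappa$ is therefore of no use unless the selection looks at the responses.

## 3. DOUBLE-KERNEL THINNING

### 3.1 The Method

Let $\theta=1/(2L^2)$. Suppose that a candidate $\tilde Y_i=y$ were accepted with probability

$$\theta\,\frac{f(y|x_0)}{A_if(y|\cdot)}=\theta\left\{1-\frac{B_if(y|\cdot)}{A_if(y|\cdot)}\right\}. \tag{3}$$

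Then the accepted candidates would be an exact random sample from $P_0$. We replace the unknown ratio $B_if/A_if$ by a variable $Z_i$ computed from the second half of the data. This variable need not be consistent. It must be bounded and nearly unbiased, and different candidates must use different observations.

*Scales.* With $D=d+sm/t$, set

$$\bar H=\max(h,n^{-1/D}),\qquad H=(h^\kappa\bar H^D)^{1/(D+\kappa)},\qquad \delta=\rho H^s=h^\kappa H^{s-\kappa}. \tag{4}$$

This is the $H$ of (1), and it is used to form the candidates. Note that $h\le H\le\bar H\le1$ and $\rho=(H/\bar H)^D$. Put

$$H_j=2^jH,\qquad U=\lceil\log_2(\bar H/H)\rceil,\qquad \vartheta=\min(1,s/t),\qquad R=\lceil sD/(d\vartheta)\rceil .$$

*Smoothing in the $x$ direction.* Let $M$ be the dimension of the space of polynomials in $x$ of degree less than $s$. Fix disjoint cubes $Q_1,\ldots,Q_M\subset(1/4,1/2)^d$ such that interpolation at any $M$ points, one in each cube, has Lagrange polynomials bounded by $C$ on $[-1,1]^d$. Small cubes around a unisolvent set have this property. The cubes $x_0+H_jQ_\mu$, for $j\ge0$ with $H_j\le1$, are disjoint and lie in $[0,1]^d$.

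To make a *record of level $j$*, take one unused second-half observation from each cube $x_0+H_jQ_\mu$, and compute the Lagrange polynomials of their covariates. Choose one of these $M$ observations uniformly at random. The record consists of $j$, the chosen response $Y$, and the chosen Lagrange polynomial $\Lambda$.

*Smoothing in the $y$ direction.* Let $b_j$ be the largest power of 2 not exceeding $H_j^{s/t}/4$. Let $V_j(y)$ be the dyadic cell of side $b_j$ containing $y$. Let $K_j(y,\cdot)$ be the reproducing kernel at $y$ for polynomials of degree less than $t$ in $L^2\{V_j(y)\}$, set to zero outside the cell. Then $|K_j|\le Cb_j^{-m}$.

*Reservoirs.* For each $l\ge0$ with $H_{l+U}\le1$, reservoir $l$ consists of

$$N_l=\lfloor c_0\,nH_{l+U}^d2^{-l/2}\rfloor$$

records, where $c_0$ is a small constant. Their levels are drawn independently from $\{l,\ldots,l+U\}$ with probabilities $\pi_j\propto H_j^d$. File the records by the cell $V_{l+U}(Y)$, and divide those in each cell into consecutive batches of $R$.

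If $\tilde Y_i$ is the $\nu$th candidate to fall in the cell $V_{l+U}(\tilde Y_i)$, it is entitled to the $\nu$th batch in that cell. It uses the smallest $l$ for which this batch is complete and $2^l\ge C_0\zeta_i$, where $C_0\ge1$ is a large constant. If there is no such $l$, set $Z_i=0$.

*Acceptance.* Write $y=\tilde Y_i$. For each record in the batch and each $l\le j\le l+U$, form the polynomial

$$\hat\phi_j(x)=b_{l+U}^m\,\pi_j^{-1}\,I(\text{level}=j)\,M\Lambda(x)K_j(y,Y). \tag{5}$$

Split these into a coarsest term and successive refinements, by setting

$$\hat\beta_0=B_i\hat\phi_{l+U},\qquad \hat\psi_0=1-A_i\hat\phi_{l+U},$$

and, for $1\le u\le U$,

$$\hat\beta_u=B_i(\hat\phi_{l+U-u}-\hat\phi_{l+U-u+1}),\qquad \hat\psi_u=-A_i(\hat\phi_{l+U-u}-\hat\phi_{l+U-u+1}).$$

With superscripts $0,\ldots,R-1$ indexing the records of the batch, define

$$Z_i=\sum_{r=0}^{R-1}\ \sum_{u_0+\cdots+u_r\le U}\hat\beta^{(0)}_{u_0}\hat\psi^{(1)}_{u_1}\cdots\hat\psi^{(r)}_{u_r}. \tag{6}$$

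This is a truncated geometric series for $B_if/A_if$. Lemma 2 shows that $|Z_i|\le1/2$.

Accept the candidate with probability $\theta(1-Z_i)$, and return the first $k$ accepted candidates. If observations run out in forming a required group or record, return any $k$ observed responses. The same convention applies in Theorem 1.

### 3.2 Total Variation Error

**Theorem 2.** Under Conditions 1–3, for suitable constants $c_0$ and $C_0$ and all $1\le k\le n$, the double-kernel sampler has error at most $Ck^{1/2}\delta$.

The next result shows that nothing is gained by other uses of the data, including the generation of new response values.

**Theorem 3.** Under Conditions 1–3 and for all $1\le k\le n$, every sampler has error at least $c\min(1,k^{1/2}\delta)$. This remains true if the design is known to be uniform.

Together these give $\Delta_{n,k}\asymp\min(1,k^{1/2}\delta)$, which is (1).

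### 3.3 Bandwidth Selection

The finest bandwidths are of order $H$ in the $x$ direction and $H^{s/t}$ in the $y$ direction. A double-kernel window thus holds about $nH^D$ observations. When $h\ge n^{-1/D}$, we have $H=h$ and $\delta=h^s$, the ordinary local polynomial bias.

When $h<n^{-1/D}$, (4) gives $nH^D=\rho<1$, so that as $\rho\to0$ almost all of the finest windows are empty. To see why this is the right choice, note that a feature of $f$ on the scale $H$ affects the candidates' bias only through the factor $\rho$. One observation in a window therefore changes $Z_i$ by about $\rho/(nH^D)$. The windows can shrink until this is of order one.

The lower bound rests on the same balance. It uses densities that are raised at $x_0$ on exactly those response cells where they are lowered at nearly all neighboring covariate values. The only evidence in favor of such a cell is then an absence of observations. Absence is too weak a signal once $nH^D$ is much smaller than $\rho$.

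## 4. CONSEQUENCES

Conditions 1–3 are assumed in the three corollaries.

### 4.1 Sample Size and Bias

By (4), $\delta$ is the larger of $h^s$ and $h^{\kappa(D+s)/(D+\kappa)}n^{-(s-\kappa)/(D+\kappa)}$. Multiplied by $k^{1/2}$, these are positive powers of $k/n^{\gamma_1}$ and $k/n^{\gamma_2}$, where

$$\gamma_1=\frac{2s}{2s+d},\qquad \gamma_2=\frac{2\kappa(D+s)+2d(s-\kappa)}{2\kappa(D+s)+d(D+\kappa)}.$$

The sign of $\gamma_2-\gamma_1$ is that of $(s-\kappa)(2s+d-D)$, which gives the following.

**Corollary 1.** If $t\ge m/2$ or $s=\kappa$, then $\Delta_{n,k}\to0$ if and only if $k=o(n^{\gamma_1})$. Otherwise $\gamma_2<\gamma_1$, and $\Delta_{n,k}\to0$ if and only if $k=o(n^{\gamma_2})$.

For $m=1$ the threshold is $t=1/2$. The same value governs the asymptotic equivalence of density estimation and white noise (Nussbaum 1996; Brown and Zhang 1998).

Next let $\hat P$ be an estimator of $P_0$ that is always a probability distribution. One draw from $\hat P$ has law $E\hat P$. Conversely, the law of a sampler's output given the data is such an estimator. So the case $k=1$ determines the least possible bias.

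**Corollary 2.** Over all such estimators,

$$\inf_{\hat P}\sup_{\mathcal P}\mathrm{TV}(E\hat P,P_0)\asymp n^{-\{\kappa+(s-\kappa)(d+\kappa)/(D+\kappa)\}/d}.$$

For comparison, a signed estimator attains bias $O(n^{-s/d})$. Take the smallest dyadic $r\le1$ for which all the cubes $x_0+rQ_\mu$ are occupied, and weight one response from each by its Lagrange polynomial at $x_0$. The bias given the design is $O(r^s)$, and the cubes at scale $z$ fail to be all occupied with probability at most $Me^{-cnz^d}$. Hence, whenever $s>\kappa$, requiring a genuine distribution costs a power of $n$ in bias, but a smaller power than covariate-based selection costs. Table 1 illustrates.

*Table 1. Orders of Magnitude at an Endpoint, With $d=m=1$ and $s=2$*

| Sampler | Error for $k=1$ | Error vanishes if and only if |
|---|---|---|
| Best covariate-based, any $t$ | $n^{-1}$ | $k=o(n^{2/3})$ |
| Best possible, $t=1/4$ | $n^{-6/5}$ | $k=o(n^{3/4})$ |
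| Best possible, $t=1/2$ | $n^{-4/3}$ | $k=o(n^{4/5})$ |
| Best possible, $t=2$ | $n^{-5/3}$ | $k=o(n^{4/5})$ |

### 4.2 Quantiles and Reference Limits

Total variation cannot increase when a statistic is computed. Every one-sample procedure applied to the output thus has its usual distribution, to within $Ck^{1/2}\delta$. For $m=1$, let $Y^*_{(1)}\le\cdots\le Y^*_{(k)}$ be the ordered output of the double-kernel sampler. The estimates $\hat q_p=Y^*_{(\lceil kp\rceil)}$ cannot cross.

**Corollary 3.** The joint law of $F(Y^*_{(j)}|x_0)$, $1\le j\le k$, is within $Ck^{1/2}\delta$ in total variation of that of uniform order statistics. In particular, for $i<j$, $0<p<1$, and $z>0$,

$$\left|P\{Y^*_{(i)}\le q_p(x_0)<Y^*_{(j)}\}-P\{i\le \mathrm{Bin}(k,p)<j\}\right|\le Ck^{1/2}\delta$$

and

$$P\Big\{\sup_{0<p<1}|\hat q_p-q_p(x_0)|>Lzk^{-1/2}\Big\}\le2e^{-2z^2}+Ck^{1/2}\delta .$$

The last bound uses Condition 2 and the inequality $P(\|F_k-F\|_\infty>zk^{-1/2})\le2e^{-2z^2}$ for an empirical distribution function $F_k$ (Massart 1990).

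An unbounded scalar response can be handled by censoring. Suppose that Conditions 2 and 3 hold only for $y\in[y_-,y_+]$, that $\|F(y_-|\cdot)\|_{C^s}\le L$, and that both tail probabilities are at least $1/L$. Map $[y_-,y_+]$ affinely onto $[1/4,3/4]$, and replace responses in the two tails by independent uniform variables on the outer quarters. The proof of Theorem 2 uses smoothness in $y$ only within dyadic cells of side at most $1/4$. Its bound therefore applies to the sample censored at $y_-$ and $y_+$.

### 4.3 Conclusion

Under Conditions 1–3 with $t\ge m/2$, local polynomial bias reduction can be carried out on the data themselves, at interior and boundary points, before any particular quantile or procedure is chosen. Smoothing in the response direction, which had a higher-order effect in the analysis of Yu and Jones (1998), is what makes our construction work.

The results concern one fixed covariate value and orders of magnitude. The sampler is randomized and uses $s$, $t$, and $L$. Its constants were chosen for ease of proof, and we make no claim about its efficiency in small samples. Adaptation to unknown smoothness and conditional densities that approach zero are not treated.

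## APPENDIX: PROOF OF THEOREMS

For the upper bounds we may assume that $n$ is large and $k\le c_1n$ for a small constant $c_1$, because otherwise the bounds exceed 1 for large $C$.

We analyze a version of the samplers that cannot run out of data. A missing group is replaced by one fictitious observation at $x_0$, with $\zeta_i=1$. The second-half observations in each cube $x_0+H_jQ_\mu$ are extended to an infinite independent sequence from the law of $(X,Y)$ given that cube. The records in each reservoir are then independent and identically distributed, and different reservoirs are independent. We account for this modification in the proofs of the theorems.

Let $W_j=\{x\in[0,1]^d:\|x-x_0\|_\infty\le H_j\}$. For $F$ defined on $W_j$, let $\|F\|_j$ be the $C^s$ norm of $v\mapsto F(x_0+H_jv)$.

**Lemma 1.** For any $H\in[h,1]$ the following hold.

(a) $E\zeta_i^q\le C_q(1+i/k)^q$ for every $q\ge1$.

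(b) $|B_if(y|\cdot)|\le C\rho\zeta_i^2$ for all $y$.

(c) If $2^j\ge\zeta_i$ and $H_j\le1$, then $|A_iF|\le\|F\|_j$ and $|B_iF|\le C\rho\zeta_i2^{-j}\|F\|_j$.

*Proof.* The half-sides of the box are at most 1 and have product $k/n$. Each is thus at least $k/n$, so $\zeta_i\le n/k$. For $1\le z\le n/k$, the box dilated by $z$ meets each sector in a set of design probability at least $czk/n$. Hence

$$P(\zeta_i>z)\le2^dP\{\mathrm{Bin}(\lfloor n/2\rfloor,czk/n)<i\}\le 2^de^{-c'z}\qquad\text{for }z\ge C(1+i/k),$$

which gives (a).

For (c), rescale by $H_j$. The group then lies within $\zeta_i2^{-j}\rho$ of the origin in the first $d_0$ coordinates, and within $\zeta_i2^{-j}\rho^{1/\alpha}\le1$ in all coordinates. In a first-order Taylor expansion, the linear terms in the last $d-d_0$ coordinates cancel. Therefore

$$|B_iF|\le C\rho\{\zeta_i2^{-j}+(\zeta_i2^{-j})^\alpha\}\|F\|_j,$$

and (c) follows. The same expansion without rescaling gives $|B_if|\le C\rho\{\zeta_iH+(\zeta_iH)^\alpha\}$, which implies (b). ∎

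In Lemmas 2 and 3, $H$ is given by (4). Let $\mathcal G$ be generated by the first-half covariates, the candidates, and the cells in which the records are filed. Let $l_i$ be the reservoir used by candidate $i$. If it uses none, let $l_i$ be the first $l\ge0$ with $H_{l+U}>1$. Define

$$e_i=E(Z_i|\mathcal G)-\frac{B_if(\tilde Y_i|\cdot)}{A_if(\tilde Y_i|\cdot)}.$$

**Lemma 2.** If $C_0$ is large enough, then $|Z_i|\le1/2$ and $|e_i|\le C\delta\zeta_i^22^{Rl_i}$.

*Proof.* Write $l=l_i$, $y=\tilde Y_i$, and $f=f(y|\cdot)$, and drop the index from $A_i$ and $B_i$. Constants $C$ in this proof do not depend on $C_0$.

We have $\bar H^{D/d}\le H$, because either $\bar H=h=H$ or $\bar H^{D/d}=n^{-1/d}\le h$. Also $H_{l+U}\le2^{l+1}\bar H$. The choice of $R$ therefore gives

$$H_{l+U}^{\vartheta R}\le C2^{Rl}H^s. \tag{A.1}$$

If no reservoir is used, the left side of (A.1) exceeds 1, and the result follows from Lemma 1(b). Suppose from now on that one is used. Since $2^l\ge C_0\zeta_i$, Lemma 1(c) gives, for $0\le u\le U$ and $j=l+U-u$,

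$$|AF|\le\|F\|_j,\qquad |BF|\le CC_0^{-1}\rho\,2^{u-U}\|F\|_j. \tag{A.2}$$

*Boundedness.* We have $\pi_j\ge2^{-ud-1}$ and $(b_{l+U}/b_j)^m\le C2^{usm/t}$. By equivalence of norms on polynomials, (5) gives $\|\hat\phi_j\|_j\le C2^{uD}$. Thus

$$|\hat\beta_u|\le CC_0^{-1}\rho\,2^{u-U}2^{uD},\qquad|\hat\psi_u|\le C2^{uD}.$$

For given $r$ and $u_0$, the sum (6) has at most $(U-u_0+1)^R$ terms. Since $\rho2^{UD}\le2^D$,

$$|Z_i|\le CC_0^{-1}\rho\,2^{UD}\sum_{u_0=0}^U2^{u_0-U}(U-u_0+1)^R\le C/C_0.$$

Choose $C_0$ to make this at most $1/2$.

*Means of the factors.* For an unconditioned record of level $j$, let $\phi_j(x)=E\{M\Lambda(x)K_j(y,Y)\}$. This is the expected interpolant, at the $M$ covariates, of the function

$$x\mapsto\int K_j(y,y')f(y'|x)\,dy'.$$

That function is within $Cb_j^t\le CH_j^s$ of $f$. The Taylor polynomial $T$ of $f$ at $x_0$, of degree $\lceil s\rceil-1$, satisfies $\|f-T\|_j\le CH_j^s$. Interpolation reproduces $T$ and is uniformly bounded, so $|\phi_j-T|\le CH_j^s$ on $W_j$. Equivalence of norms on polynomials now gives

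$$\|\phi_j-f\|_j\le CH_j^s. \tag{A.3}$$

Given $\mathcal G$, the records in the batch are independent, each conditioned on $Y\in V=V_{l+U}(y)$. Let $\bar f=P(Y\in V)/b_{l+U}^m$ for a record of reservoir $l$. Because $K_j(y,\cdot)$ vanishes outside $V$,

$$E(\hat\phi_j|\mathcal G)=\phi_j/\bar f,$$

with the same divisor for every $j$. Both $\bar f$ and $Af$ are averages of the conditional density over $W_{l+U}\times V$. Hence both lie in $[1/L,L]$, and

$$|\bar f-Af|\le C\{H_{l+U}+b_{l+U}^{\min(t,1)}\}\le CH_{l+U}^\vartheta. \tag{A.4}$$

Let $\beta_u$ and $\psi_u$ be the conditional means of $\hat\beta_u$ and $\hat\psi_u$. Add the terms $\beta_{U+1}=B(f-\phi_l)/\bar f$ and $\psi_{U+1}=-A(f-\phi_l)/\bar f$. The sums telescope:

$$\beta=\sum_{u=0}^{U+1}\beta_u=Bf/\bar f,\qquad \psi=\sum_{u=0}^{U+1}\psi_u=1-Af/\bar f.$$

Put $a=H_{l+U}^s\le1$. By (A.2) and (A.3), $|\beta_0|\le C\rho2^{-U}$ and $|\psi_0|\le C$, while for $1\le u\le U+1$,

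$$|\beta_u|\le C\rho\,2^{u-U}a2^{-su},\qquad|\psi_u|\le Ca2^{-su}.$$

*Bias.* By independence, $E(Z_i|\mathcal G)$ differs from $\sum_{r<R}\beta\psi^r$ by the products $\beta_{u_0}\psi_{u_1}\cdots\psi_{u_r}$ whose indices sum to more than $U$. Each such product has a nonzero index, so it is at most $C\rho a2^{u_0-U}2^{-s(u_0+\cdots+u_r)}$ in absolute value. Their total is at most

$$C\rho a2^{-sU}\sum_{u_0=0}^{U+1}2^{u_0-U}(U+2-u_0)^R\le C\rho H_l^s=C\delta2^{sl}.$$

Finally, $\sum_{r<R}\beta\psi^r=(Bf/Af)(1-\psi^R)$. Here $|Bf/Af|\le C\rho$ by (A.2), and $|\psi|^R\le C2^{Rl}H^s$ by (A.4) and (A.1). Since $R\ge s$, the lemma follows. ∎

**Lemma 3.** $Ee_i^2\le C\delta^2(1+i/k)^C$.

*Proof.* Fix a reservoir $l$ and put $b=b_{l+U}$. We have $H_{l+U}\ge2^l\bar H$, $n\bar H^d\ge k$, and $n\bar H^D\ge1$. Also $n\bar H^d\ge n^{1-d/D}$, so the rounding in $N_l$ is harmless for large $n$. It follows that $N_l\ge ck2^{l/2}$ and $N_lb^m\ge c2^{l/2}$.

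Condition on the first-half covariates and on $\tilde Y_i$. The number $S$ of records in the candidate's cell is binomial, with mean

$$\lambda\ge N_lb^m/L\ge c2^{l/2}(1+kb^m).$$

Let $\nu$ be the candidate's rank in that cell. Then $\nu-1$ is a sum of independent indicators with mean at most $Lib^m$. Hence $E\nu^q\le C_q(1+ib^m)^q$, and

$$P(S<R\nu)\le e^{-\lambda/8}+P(R\nu>\lambda/2)\le C_q\{(1+i/k)2^{-l/2}\}^q.$$

By Lemma 1(a), $P(C_0\zeta_i>2^l)$ obeys the same bound, and therefore so does $P(l_i>l)$. Taking $q>8R$ gives $E2^{4Rl_i}\le C(1+i/k)^q$. Now apply Lemma 2, Lemma 1(a), and the Cauchy–Schwarz inequality. ∎

**Lemma 4.** Let $\sigma_1,\ldots,\sigma_r$, with $r\le k$, be random signs. Let $\tau=\tanh(k^{-1/2}\sum\sigma_j)$, and let $\epsilon_j\ge0$ be constants.

(a) If $P(\sigma_j=1|\text{other signs})\ge1/2-\epsilon_j$ for each $j$, then $E\tau\ge-2k^{-1/2}\sum\epsilon_j$.

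(b) If $P(\sigma_j=1|\text{other signs})\le1/2-\epsilon_j$ and $\epsilon_j\le k^{-1/2}/2$ for each $j$, then $E\tau\le-ck^{-1/2}\sum\epsilon_j$.

*Proof.* We may assume that $\epsilon_j\le1/2$. The hypotheses remain true when one conditions only on earlier signs. By sequential coupling and monotonicity of $\tau$, it suffices to treat independent signs with $P(\sigma_j=1)=1/2-\epsilon_j$.

Start with fair signs, for which $E\tau=0$, and change one probability at a time. The $j$th change lowers $E\tau$ by

$$\epsilon_jE[\tanh\{k^{-1/2}(S+1)\}-\tanh\{k^{-1/2}(S-1)\}],$$

where $S$ is the sum of the other signs. This is at most $2\epsilon_jk^{-1/2}$, which proves (a). In case (b), $ES^2\le2k$, so $|S|\le2k^{1/2}$ with probability at least $1/2$. The decrease is then at least $\epsilon_jk^{-1/2}/\cosh^2 3$. ∎

For the lower bounds we take $X$ uniform. On $[0,\infty)^{d_0}\times\mathbb R^{d-d_0}$ define

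$$G(v)=\sum_{j\le d_0}v_j+\sum_{j>d_0}|v_j|^\alpha.$$

This function is nonnegative and is $C^s$ on bounded sets. The set $\{G<r\}$ has volume at most $2^dr^{d/\kappa}$. We write $y^{(1)}$ for the first coordinate of $y$.

*Proof of Theorem 1.* With $H=1$ we have $\rho=h^\kappa$. Given the covariates, the Kullback–Leibler divergence of the first $k$ candidates from $P_0^{\otimes k}$ is at most $C\rho^2\sum_{i\le k}\zeta_i^4$, by Lemma 1(b) and Condition 2. Lemma 1(a), convexity, and Pinsker's inequality give the upper bound. Each sector contains at least $c_2n$ observations except with probability $Ce^{-cn}$, so fictitious groups have a negligible effect when $c_1\le c_2$.

For the lower bound take $f(y|x)=1+aG(x-x_0)(y^{(1)}-1/2)$, with $a$ a small constant. Then $P_0$ is uniform. Given the covariates and the selection, the signs $\sigma_j=\mathrm{sign}(1/2-Y_j^{*(1)})$ are independent. They satisfy $P(\sigma_j=1)=1/2-aG_j/8$, where $G_j$ is the value of $G(X-x_0)$ for the $j$th selected observation.

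For small $c'$, the expected number of observations with $G(X-x_0)<c'h^\kappa$ is at most $k/4$. So with probability at least $1/2$, at least $k/2$ of the $G_j$ are $c'h^\kappa$ or more. Lemma 4(b), with $\epsilon_j=\min(aG_j/8,k^{-1/2}/2)$, gives $E\tau\le-c\min(1,k^{1/2}h^\kappa)$. Under $P_0^{\otimes k}$ we have $E\tau=0$, and $|\tau|\le1$. ∎

*Proof of Theorem 2.* Different candidates use disjoint batches, and $\mathcal G$ determines which batches these are. Given $\mathcal G$, the acceptance indicators are therefore independent. Their success probabilities are at least $\theta/2$. They differ by $\theta|e_i|$ from the ideal values (3), which lie in $[\theta/L^2,1/2]$.

Let $T_k$ be the index of the $k$th acceptance. Then

$$P(T_k\ge i|\mathcal G)\le P\{\mathrm{Bin}(i-1,\theta/2)<k\}\le Ce^{-ci/k}.$$

Compare the joint law of $\mathcal G$ and the indicators up to $T_k$ with the law obtained from (3). By the chain rule and Lemma 3, their Kullback–Leibler divergence is at most

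$$C\sum_{i\ge1}E\{P(T_k\ge i|\mathcal G)e_i^2\}\le C\delta^2\sum_{i\ge1}e^{-ci/k}(1+i/k)^C\le Ck\delta^2.$$

Under (3) the output has law $P_0^{\otimes k}$. Pinsker's inequality thus gives the bound for the version with unlimited data.

It remains to bound the chance that a fictitious observation is needed. For small $c_1$ we have $P(T_k>c_2n)\le Ce^{-cn}$, which deals with the groups. The number of level $j$ records required is a sum of independent indicators with mean at most

$$\sum_lN_l(H_j/H_{l+U})^d\le4c_0nH_j^d.$$

Each cube $x_0+H_jQ_\mu$ holds a binomial number of observations with mean at least $cnH_j^d$. For small $c_0$, Chernoff bounds summed over $j$ and $\mu$ show that a shortage has probability at most $C\exp(-cnH^d)$.

Finally, $H^{D+\kappa}\ge n^{-1-\kappa/d}$, so $nH^d\ge n^{(D-d)/(D+\kappa)}$. Both failure probabilities are therefore $O(\delta)$, because $\delta\ge n^{-s/d}$. ∎

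*Proof of Theorem 3.* Fix a smooth function $\chi_0$ supported in $[-1,1]^d$, with $0\le\chi_0\le1$ and $\chi_0(0)=1$.

*Step 1: the term $h^s$.* Let $h'=c_3h$ with $c_3\le1$. Compare $f=1$ with

$$f(y|x)=1+a\chi_0\{(x-x_0)/h'\}(y^{(1)}-1/2),\qquad a=\min(ch'^s,k^{-1/2}).$$

Both belong to the model for small $c$. By Pinsker's inequality, the two laws of the data are within $C(nh'^d)^{1/2}a=Cc_3^{d/2}k^{1/2}a$ in total variation. The same is then true of the two laws of any sampler's output.

By Lemma 4(b), applied to the signs of $1/2-Y_j^{(1)}$, the two target laws are at least $ck^{1/2}a$ apart. For small $c_3$, the triangle inequality gives

$$\Delta_{n,k}\ge c\min(1,k^{1/2}h^s). \tag{A.5}$$

*Step 2: a random density.* Let $c_4,c_5\in(0,1)$ be constants to be chosen. Until they are chosen, $c$ and $C$ do not depend on them. Put

$$H'=c_5H,\qquad\rho'=(c_4h/H')^\kappa.$$

If $H=h$ or $\rho'>1$, then $H/h\le\max(1,c_4/c_5)$, and (A.5) proves the theorem. Suppose therefore that $H>h$ and $\rho'\le1$. Then $nH^D=\rho$.

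Partition $[0,1]^m$ into cubes $V$ of side $1/\lceil H'^{-s/t}\rceil$ and volume $\eta$. Then

$$\lambda:=nH'^d\eta\le c_5^{D+\kappa}c_4^{-\kappa}\rho',\qquad k\eta\le c_4^{-d}\lambda. \tag{A.6}$$

We require $c_5$ to be so small, given $c_4$, that $k\eta\le1/12$.

Let $\omega_V$ be rescaled copies of one smooth bump with values in $[0,1]$. Each is supported inside $V$ and equals 1 on the concentric cube of half the side, which we call the core of $V$. Let $\bar\omega\le\eta$ be their common integral. For independent fair signs $\sigma_V$, define

$$f_\sigma(y|x)=1+a\chi(x)\sum_V\sigma_V\{\omega_V(y)-\bar\omega\},$$

where

$$\chi(x)=\{G(v)-\rho'\}\chi_0(v),\qquad v=(x-x_0)/H',\qquad a=\min(cH'^s,\ k^{-1/2}/\rho').$$

The sum over $V$ integrates to zero and is bounded by 2. For small $c$, every $f_\sigma$ lies in $[1/2,3/2]$ and satisfies Condition 3. Note that $\chi(x_0)=-\rho'$ and $\chi(x)\ge-\rho'I\{G(v)<\rho'\}$.

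For any $k$ points, let $\mathcal V$ be the set of cubes whose cores contain at least one of them, and put

$$\tau=\tanh\Big(k^{-1/2}\sum_{V\in\mathcal V}\sigma_V\Big).$$

For each fixed $\sigma$ this is a function of the $k$ points bounded by 1. Its means under the sampler and under ideal sampling, averaged over $\sigma$, thus differ by at most twice the sampler's error.

*Step 3: the mean under any sampler.* By the mean value theorem, the log odds of $\sigma_V=1$, given the data and the other signs, equal

$$\sum_{i=1}^n2a\chi(X_i)\{\omega_V(Y_i)-\bar\omega\}/\xi_i$$

for some $\xi_i\in[1/2,3/2]$. Let $N$ count the observations with $\|X-x_0\|_\infty\le H'$. Let $n_V$ count those with $Y\in V$ and $G\{(X-x_0)/H'\}<\rho'$. The log odds are at least $-Ca(\rho'n_V+\eta N)$. The conditional probability of $\sigma_V=1$ is therefore at least $1/2-Ca(\rho'n_V+\eta N)$.

Given the data, the sampler's output is independent of $\sigma$. We may thus apply Lemma 4(a) conditionally on the data and the output. Since $EN\le CnH'^d$ and $E\sum_Vn_V\le CnH'^d\rho'^{d/\kappa}=Cc_4^dk$, we obtain

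$$E\tau\ge-Ck^{1/2}a(c_4^d\rho'+\lambda). \tag{A.7}$$

*Step 4: the mean under ideal sampling.* Now let the $k$ points $Y_j^*$ be drawn independently from $f_\sigma(\cdot|x_0)$. For $V\in\mathcal V$, the log odds of $\sigma_V=1$, given these points and the other signs, are

$$-\sum_{j=1}^k2a\rho'\{\omega_V(Y_j^*)-\bar\omega\}/\xi_j\le-\tfrac43a\rho'+4a\rho'k\eta\le-a\rho',$$

again with $\xi_j\in[1/2,3/2]$. As $a\rho'\le k^{-1/2}\le1$, the conditional probability of $\sigma_V=1$ is at most $1/2-a\rho'/5$.

Each of the $1/\eta$ cores is hit with probability at least $ck\eta$, so $E|\mathcal V|\ge ck$. Lemma 4(b), applied conditionally on the points, gives

$$E\tau\le-ck^{1/2}a\rho'. \tag{A.8}$$

Choose first $c_4$ and then, using (A.6), $c_5$ so small that the right side of (A.7) is at most half that of (A.8) in absolute value. The sampler's error is then at least a constant multiple of

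$$k^{1/2}a\rho'\asymp\min(1,k^{1/2}\rho H^s)=\min(1,k^{1/2}\delta).\qquad∎$$
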